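\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Et}[1]{\mathbb{E}_t\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\probt}[1]{\mathbb{P}_t\left(#1\right)}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^\top}
\newcommand{\xmin}[1]{\langle #1\rangle}
\newcommand{\linphe}{\mathtt{LinPHE}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Perturbed-History Exploration Without Anti-Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

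\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the $\tilde{O}(d \sqrt{n})$ regret bound of Kveton, Szepesv\'ari, Ghavamzadeh, and Boutilier for \emph{perturbed-history exploration in a linear bandit ($\linphe$)}, where $d$ is the dimension and $n$ is the horizon. The proof has no anti-concentration inequality, no probability of optimism, and no partition of the arms. It uses one inequality twice: the pulled arm has at least the estimated reward of the optimal arm. Sufficient exploration then follows from the \emph{symmetry} and \emph{variance} of the perturbation. For the same algorithm and parameters, a factor of more than $64 \log n$ in the original bound becomes $11$.
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

In a \emph{stochastic linear bandit} \cite{abbasi11}, an agent repeatedly chooses among \emph{arms} whose mean rewards are an unknown linear function of their features. Only the reward of the chosen arm is revealed. The agent must therefore \emph{explore} arms that currently look worse than others, and its \emph{regret} is the reward that it loses while it learns.

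One way to explore is to act greedily on a randomly perturbed estimate. Thompson sampling \cite{agrawal13,abeille17} perturbs the estimated parameter. The $\linphe$ algorithm of \citet{kveton19} perturbs the data, by adding fair coin flips to the observed rewards. Their main theorem bounds its regret by $\tilde{O}(d \sqrt{n})$.

The standard analysis of such algorithms has two steps that the analysis of upper confidence bounds does not need. The first is an \emph{anti-concentration} inequality, which shows that the perturbed estimate is optimistic with probability at least $p$. The second charges the regret of all rounds to the optimistic ones, at the price of a factor $1 / p$. Later work has shortened the second step \cite{abeille17,janz24,lee24}. A recent paper removes both steps, but by changing the algorithm \cite{kitamura26}.

We replace both steps with a single short lemma and leave the algorithm unchanged. The idea is that \emph{underestimates of the optimal arm are paid for by its overestimates}. An overestimate of the optimal arm never exceeds that of the pulled arm, and the errors of the pulled arms have a small sum. A symmetric perturbation with a large enough variance makes underestimates and overestimates comparable in mean square. It does not matter how often either occurs.

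Our contributions are as follows. First, we prove a general regret bound for symmetric perturbations. Second, we derive the theorem of \citet{kveton19} from it, with a smaller explicit bound and no condition on $n$. Finally, we observe that the parameters in that theorem are defined implicitly, and we give explicit ones that work in every problem. Beyond elementary facts, we use only the inequalities of Hoeffding and Ville, which are stated in Appendix~\ref{sec:proofs}. In particular, we include proofs of the two standard lemmas of \citet{abbasi11} that the original analysis cites.

\section{SETTING}
\label{sec:setting}

We write $[n] = \{1, \dots, n\}$ and $\|x\|_A = \sqrt{x\T A x}$. For a real number $z$, we write $z^+ = \max\{z, 0\}$, $z^- = \max\{-z, 0\}$, and $\xmin{z} = \min\{z, 1\}$. The relation $A \preceq B$ means that $B - A$ is positive semi-definite. The notation $\tilde{O}$ hides logarithmic factors in the parameters of the problem and algorithm.

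The model is that of \citet{kveton19}. There are $K$ arms with \emph{feature vectors} $x_1, \dots, x_K \in \realset^d$. The rewards of arm $i$ are i.i.d., lie in $[0, 1]$, and have mean $\mu_i = x_i\T \theta_0$ for an unknown $\theta_0 \in \realset^d$. In round $t$, the agent pulls arm $I_t$, with feature vector $X_t = x_{I_t}$, and observes its reward $Y_t$. Arm $1$ has the highest mean, and $\Delta_i = \mu_1 - \mu_i \in [0, 1]$ is the \emph{gap} of arm $i$. The \emph{expected $n$-round regret} is
\begin{align*}
  R(n) = \E{\sum_{t = 1}^n \Delta_{I_t}}\,.
\end{align*}
The last entry of every $x_i$ is $1$, and $x_{K - d + 1}, \dots, x_K$ span $\realset^d$. If $d = 1$, all gaps are zero, and if $n \leq d$, then $R(n) \leq d$. Our upper bounds are trivial in both cases, so we assume that $n > d \geq 2$.

\section{PERTURBED-HISTORY EXPLORATION}
\label{sec:linphe}

Algorithm~\ref{alg:linphe} restates $\linphe$. After pulling the last $d$ arms, it acts greedily with respect to
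\begin{align}
  \tilde{\theta}_t
  = G_t^{-1} \sum_{\ell = 1}^{t - 1} X_\ell
  \Bigg[Y_\ell + \sum_{j = 1}^a Z_{j, \ell}\Bigg]\,, \qquad
  G_t = H_t + \lambda I_d\,, \qquad
  H_t = \sum_{\ell = 1}^{t - 1} X_\ell X_\ell\T\,,
  \label{eq:theta tilde}
\end{align}
where $I_d$ is the identity matrix and the \emph{pseudo-rewards} $Z_{j, \ell} \sim \mathrm{Ber}(1 / 2)$ are independent and redrawn in every round. The original pseudocode multiplies $G_t$ by $a + 1$. This has no effect on the pulled arms, and the original analysis drops the factor as well.

\begin{algorithm}[t]
  \caption{$\linphe$ \cite{kveton19}, with integer perturbation scale $a > 0$ and regularization $\lambda > 0$.}
  \label{alg:linphe}
  \begin{algorithmic}[1]
    \For{$t = 1, \dots, d$}
      \State Pull arm $I_t = K - t + 1$ and observe $Y_t$
    \EndFor
    \For{$t = d + 1, \dots, n$}
      \State Draw new pseudo-rewards and compute $\tilde{\theta}_t$ by \eqref{eq:theta tilde}
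      \State Pull any arm $I_t \in \argmax_{i \in [K]} x_i\T \tilde{\theta}_t$ and observe $Y_t$
    \EndFor
  \end{algorithmic}
\end{algorithm}

The pseudo-rewards raise every mean by $a / 2$. So $\tilde{\theta}_t$ estimates the \emph{shifted parameter} $\theta_\ast = \theta_0 + (0, \dots, 0, a / 2)\T$, which satisfies $x_i\T \theta_\ast = \mu_i + a / 2$ and has the same gaps as $\theta_0$.

\subsection{Informal Justification}
\label{sec:informal justification}

Fix a round, and let $\varepsilon_i = x_i\T (\tilde{\theta}_t - \theta_\ast)$ be the error in the estimated reward of arm $i$. The pulled arm $I$ looks at least as good as arm $1$, which means that
\begin{align*}
  \Delta_I + \varepsilon_1 \leq \varepsilon_I\,.
\end{align*}
Read as a bound on the gap, this says that $\Delta_I \leq \varepsilon_I^+ + \varepsilon_1^-$. Read as a bound on the error of arm $1$, it says that $\varepsilon_1^+ \leq \varepsilon_I^+$, because $\Delta_I \geq 0$.

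Suppose for a moment that $\varepsilon_1$ is symmetric about zero. Then $\varepsilon_1^-$ and $\varepsilon_1^+$ have the same distribution, and the root mean square of $\Delta_I$ is at most twice that of $\varepsilon_I^+$. The regret is then controlled by the error of the arm that is pulled, just as for upper confidence bounds.

In fact, $\varepsilon_1$ is symmetric about the least-squares error. When the perturbation is larger than this error, the factor of two only grows to another constant. We prove this next.

\section{ANALYSIS}
\label{sec:analysis}

Section~\ref{sec:notation} defines the quantities in the proof. Section~\ref{sec:general} bounds the regret of any greedy algorithm with symmetric perturbations, and Section~\ref{sec:main} specializes the bound to $\linphe$. Section~\ref{sec:parameters} discusses the choice of parameters and is not needed for the main theorem.

\subsection{Notation}
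\label{sec:notation}

Let $\cF_t = \sigma(I_1, Y_1, \dots, I_t, Y_t)$, and let $\mathbb{P}_t$ and $\mathbb{E}_t$ denote probability and expectation given $\cF_{t - 1}$. Unless indicated otherwise, $t$ ranges over $d + 1, \dots, n$. In $\linphe$, the center of the perturbation is
\begin{align*}
  \bar{\theta}_t = \mathbb{E}_t[\tilde{\theta}_t]
  = G_t^{-1} \sum_{\ell = 1}^{t - 1} X_\ell \, (Y_\ell + a / 2)\,.
\end{align*}
The \emph{width} of arm $i$ and its \emph{normalized perturbation} are
\begin{align*}
  w_{i, t} = \|x_i\|_{G_t^{-1}}\,, \qquad
  D_{i, t} = x_i\T (\tilde{\theta}_t - \bar{\theta}_t) / w_{i, t}\,.
\end{align*}
The width is positive because the last entry of $x_i$ is $1$. For a constant $c_1$, we define
\begin{align*}
  E_t = \left\{\forall i \in [K]:
  |x_i\T (\bar{\theta}_t - \theta_\ast)| \leq c_1 w_{i, t}\right\}\,, \qquad
  M_t = c_1 + \max_{i \in [K]} |D_{i, t}|\,.
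\end{align*}
The event $E_t$ and the widths $w_{i, t}$ are $\cF_{t - 1}$-measurable.

\subsection{General Regret Bound}
\label{sec:general}

In this section, $\bar{\theta}_t$ may be any $\cF_{t - 1}$-measurable vector and $\tilde{\theta}_t$ may be any random perturbation of it. The algorithm pulls $I_t \in \argmax_{i \in [K]} x_i\T \tilde{\theta}_t$ in each round $t > d$.

\begin{theorem}
\label{thm:general}
Let $c_1 \geq 1$ and $c_2 > 0$ be such that
\begin{enumerate}
  \item[(i)] $\prob{\bigcap_t E_t} \geq 1 - 1 / n$;
  \item[(ii)] for every $t$, the distribution of $D_{1, t}$ given $\cF_{t - 1}$ is symmetric about zero and $\Et{D_{1, t}^2} \geq 3 c_1^2$;
  \item[(iii)] $\E{\max_{i, t} D_{i, t}^2} \leq c_2^2$.
\end{enumerate}
Then $R(n) \leq 11 \, (c_1 + c_2) \sqrt{c_3 n} + d + 1$, with $c_3$ as in Table~\ref{tab:constants}.
\end{theorem}

We need two lemmas, whose proofs are in Appendix~\ref{sec:proofs}. The first is the rigorous form of Section~\ref{sec:informal justification} and is the new step in our analysis.

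\begin{lemma}
\label{lem:per-round}
Under the assumptions of Theorem~\ref{thm:general}, $\Et{\Delta_{I_t}^2} \leq 11^2 \, \Et{M_t^2 \xmin{w_{I_t, t}}^2}$ holds on event $E_t$.
\end{lemma}

The second is the elliptical potential lemma, in the form given by \citet{abbasi11}.

\begin{lemma}
\label{lem:potential}
Every sequence of pulled arms satisfies $\sum_t \xmin{w_{I_t, t}}^2 \leq c_3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:per-round}, then Lemma~\ref{lem:potential}, and then (iii) and the triangle inequality in $L^2$,
\begin{align}
  \E{\sum_t \Delta_{I_t}^2 \I{E_t}}
  \leq 11^2 \, \E{\sum_t M_t^2 \xmin{w_{I_t, t}}^2}
  \leq 11^2 c_3 \, \E{\max_t M_t^2}
  \leq 11^2 c_3 \, (c_1 + c_2)^2\,.
  \label{eq:squared regret}
\end{align}
Hence $\E{\sum_t \Delta_{I_t} \I{E_t}} \leq 11 \, (c_1 + c_2) \sqrt{c_3 n}$ by the Cauchy-Schwarz inequality. The first $d$ rounds add at most $d$ to the regret. By (i), the rounds where $E_t$ fails add at most $1$.
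\end{proof}

\subsection{Expected $n$-Round Regret of $\linphe$}
\label{sec:main}

\begin{table}[t]
  \centering
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{l l} \hline
    Constant & Value \\ \hline
    $L$ & $\max_{i \in [K]} \|x_i\|_2$ \\
    $L_\ast$ & $\|\theta_\ast\|_2$ \\
    $\lambda_0$ & smallest eigenvalue of $H_{d + 1}$ \\
    $\lambda$ & positive and at most $\lambda_0 / 3$ \\
    $c_1$ & at least $\frac{1}{2} \sqrt{d \log(n + n^2 L^2 / (d \lambda))} + \sqrt{\lambda} L_\ast$ \\
    $a$ & $\lceil 16 \, c_1^2 \rceil$ \\
    $c_2$ & $\sqrt{a \log(\sqrt{2 K} n)}$ \\
    $c_3$ & $2 d \log(1 + n L^2 / (d \lambda))$ \\ \hline
  \end{tabular}
  \caption{Parameters and constants. Those of \citet{kveton19} are the case of equality for $\lambda$ and $c_1$. Their condition $\lambda = \lambda_{\min}(G_{d + 1}) / 4$ is the same as $\lambda = \lambda_0 / 3$.}
  \label{tab:constants}
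\end{table}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
For any parameters that satisfy Table~\ref{tab:constants}, the regret of $\linphe$ obeys
\begin{align}
  R(n) \leq 11 \, (c_1 + c_2) \sqrt{c_3 n} + d + 1\,.
  \label{eq:main}
\end{align}
In particular, $R(n) = \tilde{O}(d \sqrt{n})$ when $c_1$ equals its lower bound and, as in \cite{kveton19}, $L, L_\ast = O(\sqrt{d})$ and $\lambda = O(1)$.
\end{theorem}

This contains Theorem 4 of \citet{kveton19}, without its requirement that $n > \max\{34, 8 \sqrt{2} c_1\}$. The explicit bound behind that theorem is
\begin{align*}
  \left(1 + \frac{2}{p_3 - p_2}\right) (c_1 + c_2) \sqrt{c_3 n} + d + 1 + \frac{1}{n}\,,
  \qquad \text{where} \quad 0 < p_3 - p_2 < \frac{1}{32 \log n}\,.
\end{align*}
The constants $c_1$, $c_2$, and $c_3$ are the same as ours, and the first factor exceeds $64 \log n$.

Two lemmas, both proved in Appendix~\ref{sec:proofs}, check the assumptions of Theorem~\ref{thm:general} for $\linphe$ under Table~\ref{tab:constants}. The first is the confidence bound of \citet{abbasi11}.

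\begin{lemma}[Least-squares error]
\label{lem:least squares}
Condition (i) holds.
\end{lemma}

The second needs only a variance calculation and Hoeffding's inequality. Both steps also appear in \cite{kveton19}.

\begin{lemma}[Second moments of the perturbation]
\label{lem:moments}
Conditions (ii) and (iii) hold.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $3 \lambda \leq \lambda_0 \leq \operatorname{tr}(H_{d + 1}) / d \leq L^2$ and $n > d \geq 2$, so $c_1^2 \geq \frac{1}{2} \log(4 n) \geq 1$. By Lemmas~\ref{lem:least squares} and~\ref{lem:moments}, Theorem~\ref{thm:general} applies and yields \eqref{eq:main}. Under the stated scaling, $c_1$ and $c_2$ are $\tilde{O}(\sqrt{d})$ and $c_3$ is $\tilde{O}(d)$.
\end{proof}

\subsection{Choice of Parameters}
\label{sec:parameters}

Following Section 4.1 of \citet{kveton19}, we define $L_\ast$ using the shifted parameter. This makes Table~\ref{tab:constants} implicit, because $a$ depends on $L_\ast$ and $L_\ast$ depends on $a$. Specifically, $L L_\ast \geq x_1\T \theta_\ast \geq a / 2$ and $a \geq 16 \lambda L_\ast^2$ together force $\lambda \leq L^2 / (4 a)$. The original choice $\lambda = \lambda_0 / 3$ is therefore available only when $\lambda_0$ is small. We allow any smaller $\lambda$ for this reason. It leads to explicit parameters for every problem.

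\begin{corollary}
\label{cor:explicit}
Let $B \geq \|\theta_0\|_2$. Run $\linphe$ with $a = \lceil 16 \, c_1^2 \rceil$, where
\begin{align*}
  \lambda = \min\{\lambda_0 / 3, \, (B + n)^{-2}\}\,, \qquad
  c_1 = \tfrac{1}{2} \sqrt{d \log(n + n^2 L^2 / (d \lambda))} + 1\,.
\end{align*}
Then \eqref{eq:main} holds. Thus $R(n) = \tilde{O}(d \sqrt{n})$, where $K$, $L$, $B$, and $1 / \lambda_0$ enter only through logarithms.
\end{corollary}

\begin{proof}
If $a \leq 2 n$, then $\sqrt{\lambda} L_\ast \leq (B + a / 2) / (B + n) \leq 1$ and Theorem~\ref{thm:main} applies. Otherwise $c_2^2 \geq a > n$. Also $c_3 \geq 1$, since $n > d$ and $L \geq 1 \geq \lambda$. So the right-hand side of \eqref{eq:main} exceeds $n \geq R(n)$.
\end{proof}

One might instead try to keep $\lambda = \lambda_0 / 3$ and replace $L_\ast$ with $\|\theta_0\|_2$. The resulting statement is false. Any such choice has $a \geq 4 d \log n$, and we prove the following in Appendix~\ref{sec:counterexample}.

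\begin{proposition}
\label{prop:counterexample}
There is a fixed problem with $d = K = 256$, $L = \sqrt{d}$, and $\|\theta_0\|_2 \leq 1$ in which $\linphe$ with $\lambda = \lambda_0 / 3$ has regret $R(n) \geq (n - 3) / 16$ for all $n > d$ and all integers $a \geq 4 d \log n$.
\end{proposition}

\section{RELATED WORK}
\label{sec:related work}

The algorithm and the theorem are due to \citet{kveton19}. Their proof follows \citet{agrawal13}. It separates undersampled from sufficiently sampled arms, compares the pulled arm with the narrowest undersampled one, and bounds from below the probability of pulling an undersampled arm. This requires a lower bound on the tail of a weighted Bernoulli sum, which they obtain by splitting its variance over three ranges. Lemma~\ref{lem:per-round} replaces all of these steps. The idea of paying for the width of a reference arm with the widths of the pulled arms goes back to \citet{agrawal13}. Our reference arm is the optimal one.

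\citet{abeille17} avoid the partition of the arms by a convexity argument, which \citet{janz24} generalize. The most concise earlier analysis of $\linphe$ that we know is that of \citet{lee24}, who use Markov's inequality in place of convexity. Their general theorem still takes as inputs a concentration event for the perturbation and a lower bound on the probability that this event and optimism occur together. For Bernoulli pseudo-rewards, the latter calls for a separate anti-concentration inequality. Their result is also different from Theorem~\ref{thm:main}: it is a high-probability $\tilde{O}(d^{3 / 2} \sqrt{n})$ bound that does not depend on $K$.

Two papers are closest to ours in spirit. \citet{hamidi20} bound the expected squared regret of a round by the expected squared width of the pulled arm, and deduce both gap-free and gap-dependent bounds. We follow the same outline. Their hypothesis, \emph{optimism in expectation}, is a second-moment condition on the highest estimated reward, measured from the highest lower confidence bound. Our condition (ii) concerns one fixed arm and is checked by computing a variance. \citet{kitamura26} share our goal of avoiding anti-concentration. They achieve it by taking the absolute value of the perturbation in Thompson sampling, which gives a new algorithm that is optimistic in expectation. Theorem~\ref{thm:general} shows that a short bound on the expected regret does not require this change.

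\citet{abeille25} dispense with forced optimism when the action set is smooth and strongly convex, which excludes our finite sets. \citet{perneczky26} bound the variance of the highest estimated reward by the Gaussian Poincar\'e inequality. Their argument needs Gaussian perturbations and a constant probability of optimism.

\section{CONCLUSIONS}
\label{sec:conclusions}

We prove the $\tilde{O}(d \sqrt{n})$ regret bound of $\linphe$ by comparing the positive and negative parts of a single symmetric random variable. This removes the anti-concentration step and the factor of $\log n$ that it cost.

The argument gives slightly more than we stated. If $\Delta_{\min}$ is the smallest positive gap, then $\Delta_i \leq \Delta_i^2 / \Delta_{\min}$ for all arms. So \eqref{eq:squared regret} also implies the gap-dependent bound $R(n) \leq 121 \, (c_1 + c_2)^2 c_3 / \Delta_{\min} + d + 1$.

We do not reduce the perturbation scale. Condition (ii) asks the perturbation to dominate the confidence radius, so $a$ remains at least of order $d \log n$. The constant scales used in the experiments of \citet{kveton19} are not covered.

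\appendix

\section{PROOFS}
\label{sec:proofs}

We use two classical results.
\begin{itemize}
  \item \emph{Hoeffding} \cite{hoeffding63}. Let $S$ be a sum of independent zero-mean random variables that lie in intervals of lengths $h_k$, with $\sum_k h_k^2 \leq h^2$. Then $\E{e^{z S}} \leq e^{z^2 h^2 / 8}$ for all $z \in \realset$, and $\prob{S \geq u} \leq e^{-2 u^2 / h^2}$ for all $u \geq 0$.
  \item \emph{Ville} \cite{ville39}. A non-negative supermartingale that starts at $1$ ever reaches $u > 0$ with probability at most $1 / u$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:per-round}}

Fix a history in $E_t$, drop the subscript $t$, and let $D = D_{1, t}$. Then
\begin{align*}
  x_1\T \theta_\ast + (D - c_1) \, w_1
  \leq x_1\T \tilde{\theta}
  \leq x_I\T \tilde{\theta}
  \leq x_I\T \theta_\ast + M w_I\,,
\end{align*}
and so
\begin{align}
  \Delta_I + (D - c_1) \, w_1 \leq M w_I\,.
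  \label{eq:basic}
\end{align}
This has two consequences,
\begin{align}
  \Delta_I & \leq M \xmin{w_I} + (D^- + c_1) \xmin{w_1}\,,
  \label{eq:under} \\
  D^+ \xmin{w_1} & \leq M \xmin{w_I} + c_1 \xmin{w_1}\,.
  \label{eq:over}
\end{align}
Inequality \eqref{eq:under} follows from \eqref{eq:basic} if both widths are at most $1$. Otherwise its right-hand side is at least $c_1 \geq 1 \geq \Delta_I$. Inequality \eqref{eq:over} is trivial if $D \leq c_1$. Otherwise \eqref{eq:basic} and $\Delta_I \geq 0$ give $(D - c_1) \xmin{w_1} \leq \min\{M w_I, M\} = M \xmin{w_I}$.

Let $r = \Et{M^2 \xmin{w_I}^2}^{1 / 2}$ and $s = (\Et{D^2} / 2)^{1 / 2}$. By symmetry, both $D^+$ and $D^-$ have $L^2(\mathbb{P}_t)$ norm $s$. Taking this norm in \eqref{eq:under} and \eqref{eq:over}, we get
\begin{align*}
  \Et{\Delta_I^2}^{1 / 2} \leq r + (s + c_1) \xmin{w_1}\,, \qquad
  (s - c_1) \xmin{w_1} \leq r\,.
\end{align*}
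By (ii), $s \geq \sqrt{3 / 2} \, c_1 \geq \frac{11}{9} c_1$, that is $s + c_1 \leq 10 \, (s - c_1)$. Therefore $\Et{\Delta_I^2}^{1 / 2} \leq 11 \, r$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

This is the standard argument \cite{abbasi11}. For $t \leq n + 1$, the trace of $G_t$ is at most $d \lambda + n L^2$. The AM-GM inequality for its eigenvalues gives
\begin{align}
  \log(\det G_t / \lambda^d) \leq d \log(1 + n L^2 / (d \lambda)) = c_3 / 2\,.
  \label{eq:determinant}
\end{align}
Moreover, $\det G_{t + 1} = (1 + w_{I_t, t}^2) \det G_t$, and $\xmin{w}^2 \leq 2 \log(1 + w^2)$ for $w \geq 0$. Since $\det G_{d + 1} \geq \lambda^d$, it follows that $\sum_t \xmin{w_{I_t, t}}^2 \leq 2 \log(\det G_{n + 1} / \det G_{d + 1}) \leq c_3$. \qed

\subsection{Proof of Lemma~\ref{lem:least squares}}

We use the method of mixtures, as in \cite{abbasi11}. Let $N_t = \sum_{\ell < t} X_\ell (Y_\ell - \mu_{I_\ell})$ for $t \geq 1$. Given $\cF_{\ell - 1}$ and $I_\ell$, the noise $Y_\ell - \mu_{I_\ell}$ has mean zero and lies in an interval of length $1$. So for any $v \in \realset^d$, Hoeffding's bound shows that $\exp(2 v\T N_t - \frac{1}{2} v\T H_t v)$ is a supermartingale that starts at $1$. The same is true of its average over $v \sim \mathcal{N}(0, \lambda^{-1} I_d)$, which equals
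\begin{align*}
  (\lambda^d / \det G_t)^{1 / 2} \exp\big(2 \|N_t\|_{G_t^{-1}}^2\big)\,.
\end{align*}
By Ville's inequality, this stays below $n$ with probability at least $1 - 1 / n$. On that event, \eqref{eq:determinant} and $d \geq 2$ imply that
\begin{align*}
  4 \|N_t\|_{G_t^{-1}}^2
  \leq 2 \log n + d \log(1 + n L^2 / (d \lambda))
  \leq d \log(n + n^2 L^2 / (d \lambda))
\end{align*}
for all $t \leq n$. Finally, $\bar{\theta}_t - \theta_\ast = G_t^{-1} (N_t - \lambda \theta_\ast)$. The Cauchy-Schwarz inequality and $\lambda I_d \preceq G_t$ then give $|x_i\T (\bar{\theta}_t - \theta_\ast)| \leq (\|N_t\|_{G_t^{-1}} + \sqrt{\lambda} L_\ast) \, w_{i, t} \leq c_1 w_{i, t}$ for all arms $i$. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Fix $i$ and $t$, and condition on $\cF_{t - 1}$. Let $b_\ell = x_i\T G_t^{-1} X_\ell / w_{i, t}$. Then
\begin{align*}
  D_{i, t} = \sum_{\ell = 1}^{t - 1} \sum_{j = 1}^a b_\ell \, (Z_{j, \ell} - 1 / 2)\,, \qquad
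  \sum_{\ell = 1}^{t - 1} b_\ell^2
  = \frac{x_i\T G_t^{-1} H_t G_t^{-1} x_i}{x_i\T G_t^{-1} x_i}
  \in [3 / 4, \, 1]\,,
\end{align*}
because $3 \lambda I_d \preceq H_{d + 1} \preceq H_t$ implies $\frac{3}{4} G_t \preceq H_t \preceq G_t$. So $D_{i, t}$ is symmetric, and its variance is $\frac{a}{4} \sum_\ell b_\ell^2 \geq 3 a / 16 \geq 3 c_1^2$. This is (ii).

Hoeffding's inequality gives $\probt{D_{i, t}^2 \geq u} \leq 2 e^{-2 u / a}$. A union bound over arms and rounds yields
\begin{align*}
  \E{\max_{i, t} D_{i, t}^2}
  \leq \int_0^\infty \min\{1, \, 2 K n e^{-2 u / a}\} \, du
  = \frac{a}{2} \log(2 e K n)
  \leq \frac{a}{2} \log(2 K n^2)
  = c_2^2\,,
\end{align*}
where we used $n \geq 3$. This is (iii). \qed

\subsection{Proof of Proposition~\ref{prop:counterexample}}
\label{sec:counterexample}

Let the feature vectors be the rows of a $256 \times 256$ Hadamard matrix whose last column is all ones, and let $\theta_0 = x_1 / (2 d)$. Arm $1$ has $\mathrm{Ber}(1 / 2)$ rewards and all other arms have reward $0$. The feature vectors are orthogonal with squared norm $d$, so $\lambda = d / 3$ and
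\begin{align*}
  x_i\T \tilde{\theta}_t = \frac{V_i + U_i}{T_i + 1 / 3}\,.
\end{align*}
Here $T_i$ and $V_i$ are the number of pulls and the total reward of arm $i$ before round $t$, and $U_i$ is the sum of its $a T_i$ fresh pseudo-rewards.

In round $d + 1$, $U_1$ and $U_2$ are i.i.d.\ and tie with probability at most $1 / 2$. So with probability at least $1 / 8$, we have both $V_1 = 0$ and $U_2 > U_1$. On this event, some arm $j \neq 1$ is pulled for the second time.

Consider any later round in which still $T_1 = 1$. The estimated reward of arm $1$ is $\frac{3}{4} U_1$. That of arm $j$ is at least $\frac{6}{7} U_j / T_j$, because $T_j \geq 2$. If $U_1 < \frac{8}{15} a$ and $U_j > \frac{7}{15} a T_j$, then the former is below $\frac{2}{5} a$ and the latter is above it, so arm $1$ is not pulled. By Hoeffding's inequality, each of these two conditions fails with conditional probability at most $e^{-a / 450} \leq n^{-2}$, since $a \geq 1024 \log n$.

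By a union bound over rounds, arm $1$ is pulled only once with probability at least $\frac{1}{8} (1 - 2 / n)$. Every other arm has gap $1 / 2$, so $R(n) \geq (1 - 2 / n) (n - 1) / 16 \geq (n - 3) / 16$. \qed

\end{document}
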